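# Alternating Minimization for Mixed Linear Regression without Resampling: Exact Rate and Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating minimization (AM) for recovering $k$ vectors in $\mathbb R^d$ from $m\asymp d$ unlabeled Gaussian linear equations. For two components, AM is known to converge with order $3/2$ if every iteration receives fresh samples. We determine its rate when all iterations share one data set. From a nondegenerate, data-independent start in a neighborhood of constant radius, the error satisfies $e_{t+1}\asymp e_t^{3/2}$, and exact recovery occurs after $\log_{3/2}\log m\pm O(1)$ iterations. This holds for every fixed $k$ as soon as each component has $(1+\eta)d$ samples, while $d$ samples are necessary even with known labels. For symmetric mixtures, which are equivalent to real phase retrieval, we also compute the leading constant of the recursion. In that model, reusing the data creates a sharp threshold for local exact recovery at $m=2d$.

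## 1 Introduction

Mixed linear regression is a basic latent variable model, in which every response comes from one of several unknown linear functions. Its noiseless form is the following.

**Problem 1.** Recover $\theta_1^*,\dots,\theta_k^*\in\mathbb R^d$ from
$$y_i=x_i^T\theta^*_{c_i},\qquad i=1,\dots,m,$$
where the covariates $x_i$ are known and the labels $c_i\in\{1,\dots,k\}$ are not.

The standard algorithm is *alternating minimization* (AM). It assigns each sample to the component that fits it best, and then refits each component by least squares. Yi, Caramanis and Sanghavi [1, 2] proved linear convergence from a good initialization. Ghosh and Ramchandran [3] proved superlinear convergence, with exponent $3/2$, for two components. Chandrasekher, Pananjady and Thrampoulidis [4] showed that this exponent is sharp for phase retrieval and symmetric mixtures.

These results use *resampling*: every iteration is given a new, independent batch. The algorithm used in practice keeps one data set. For that version the guarantees we know of, such as [5] for phase retrieval and [6] for max-affine regression, give linear convergence.

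Data reuse has an effect of leading order. When $m\asymp d$, a mislabeled sample pulls its own fitted value a constant fraction of the way toward the wrong target. Moreover, the labels are discontinuous functions of the iterate, and the number of iterations grows with $m$. This paper finds the true rate under these dependencies.

### 1.1 Our Contribution

- **Exact order of convergence.** On one data set, the error obeys $c\,e_t^{3/2}\le e_{t+1}\le C e_t^{3/2}$ until it is polynomially small in $m$. This determines the time of exact recovery up to an additive constant (Theorem 1).
- **Optimal sample size.** The result needs only $(1+\eta)d$ samples per component, for any fixed $\eta>0$.
- **Exact cost of data reuse.** For symmetric mixtures we compute the leading constant of $e_{t+1}/e_t^{3/2}$. It differs from the constant under resampling and diverges as $m/d\downarrow2$. For $1<m/d<2$, AM never reaches the solution from a nearby start that mislabels even one sample (Theorem 2).

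The guarantees are local, and concern noiseless Gaussian data. The rate statements assume a starting point that is independent of the data.

### 1.2 Connection to Related Work

Zhang, Zhou, Liang and Chi [7] analyzed a gradient method for phase retrieval without resampling. They compared its update with a least-squares update, using the fact that a measurement receives the wrong sign only if it is smaller than its prediction error. Our Lemma 1 refines this inequality by removing a sample's influence on its own prediction.

Conditioning a Gaussian matrix on the past of an algorithm goes back to Bolthausen [8] and Bayati and Montanari [9]. See [10] for a recent analysis of message passing in phase retrieval over a growing number of iterations. Celentano, Cheng, Pananjady and Verchand [11] extend state evolution to updates that solve saddle point problems. Our setting requires discontinuous updates, and relative accuracy on quantities that decay doubly exponentially. We condition directly on the least-squares solutions, which produces a determinant as in the Kac–Rice formula [12]. The resulting one-step expansion is related to leave-one-out formulas for regression [13].

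Other algorithms, such as the prox-linear method for phase retrieval [14], converge quadratically without resampling. Their analysis does not cover AM.

### 1.3 Paper Organization and Notations

Section 2 treats general mixtures, Section 3 treats symmetric mixtures, and Section 4 concludes. The proofs are in the appendices.

The matrix $X$ has rows $x_i^T$. For $\theta\in\mathbb R^d$, $|\theta|$ is the Euclidean norm. Norms on $\mathbb R^m$ are normalized:
$$\|v\|_q=\Big(\frac1m\sum_i|v_i|^q\Big)^{1/q},\qquad \|v\|=\|v\|_2,\qquad \langle v,w\rangle=\frac{v^Tw}{m}.$$
For $v\in\mathbb R^m$, $|v|$ is taken coordinatewise. For $S\subset[m]$, we write $\operatorname{dens}(S)=|S|/m$, and $1_S$ for multiplication by the indicator of $S$. The orthogonal projection onto a subspace $E$ is $P_E$. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $k$ and the parameter $\eta$ below. We may assume throughout that $m$ is large.

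## 2 Alternating Minimization on a Single Data Set

> **Algorithm 1: Alternating minimization**
>
> **Input:** $(x_i,y_i)_{i\le m}$ and $\theta_1^0,\dots,\theta_k^0$.
>
> For $t=0,1,\dots$:
> 1. Put $i$ in $S_j^t$, where $j$ is the smallest minimizer of $|y_i-x_i^T\theta_j^t|$.
> 2. Set $\theta_j^{t+1}=\arg\min_\theta\sum_{i\in S_j^t}(y_i-x_i^T\theta)^2$ for each $j$.

The error is $e_t=\max_j|\theta_j^t-\theta_j^*|$.

### 2.1 Model and Initialization

The $x_i$ are independent $\mathcal N(0,I_d)$ vectors. The classes $\mathcal C_j=\{i:c_i=j\}$ and the start $\theta^0$ are fixed, or independent of $X$. Fix $k\ge2$ and $\eta\in(0,1)$, and assume the following.

- **(A1)** $(1+\eta)d\le|\mathcal C_j|\le d/\eta$ for every $j$.
- **(A2)** The distances between the $\theta_j^*$ lie in $[\eta,1]$. Every angle of every triangle they form has sine at least $\eta$.
- **(A3)** Each $\theta_j^0$ is at distance at least $\eta e_0$ from $\operatorname{span}(\theta_1^*,\dots,\theta_k^*)$.

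A lower bound on the rate needs some condition like (A3). For example, if $k=2$ and the initial errors are small multiples of $\theta_1^*-\theta_2^*$, then all labels are correct at once.

### 2.2 Why AM Is Fast

Let $M_t$ be the set of samples mislabeled at time $t$, and define
$$u^j=y-X\theta_j^*,\qquad r_j^t=1_{S_j^t}u^j,\qquad r^t=\sum_jr_j^t,\qquad p_j^t=X(\theta_j^t-\theta_j^*),$$
with $r_j^{-1}=0$. The margin $u^j$ vanishes on $\mathcal C_j$, so $r^t$ is supported on $M_t$. The new error $\theta_j^{t+1}-\theta_j^*$ is the least-squares fit to $r_j^t$ on $S_j^t$.

**Lemma 1.** *Suppose $p_l^t=\beta_lr_l^{t-1}+q_l$ for all $l$, where $0\le\beta_l\le\bar\beta<1$. If a label $j\ne c_i$ fits sample $i$ at time $t$ at least as well as $c_i$ does, then*
$$|u_i^j|\le\frac{2}{1-\bar\beta}\max_l|q_l(i)|.$$

*Proof.* Put $a=c_i$. The hypothesis is $|u_i^j-p_j^t(i)|\le|p_a^t(i)|$. Since $r_a^{t-1}(i)=0$ and $r_j^{t-1}(i)\in\{0,u_i^j\}$, it gives $(1-\beta_j)|u_i^j|\le|q_a(i)|+|q_j(i)|$. ∎

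This suggests the rate. The term $\beta_lr_l^{t-1}$ is the pull of each sample on its own fit. If the remainder $q_l$ behaves like independent noise of size $\varepsilon$, then a fraction of about $\varepsilon$ of the samples is mislabeled, each with margin about $\varepsilon$. Hence $\|r^t\|\approx\varepsilon^{3/2}$. The main work is to justify this description of $q_l$, although the samples of small margin have influenced every earlier iteration.

### 2.3 Exact Rate of Convergence

**Theorem 1.** *There are $\varepsilon_*,c,C>0$, depending only on $k$ and $\eta$, with the following property. Assume (A1)–(A3) and $m^{-1/200}\le e_0\le\varepsilon_*$. With probability at least $1-C/m$, Algorithm 1 satisfies*
$$c\,e_t^{3/2}\le e_{t+1}\le C\,e_t^{3/2}\qquad\text{whenever }e_t\ge m^{-1/200},$$
*and the first time $T$ with $e_T=0$ satisfies*
$$\Big|T-\log_{3/2}\frac{\log m}{\log(1/e_0)}\Big|\le C.$$

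*Outline of the proof.* Given the past, $X$ is a Gaussian matrix subject to a few linear constraints and reweighted by a product of determinants. The reweighting is mild, so we can work under the constrained Gaussian law (Appendix B).

Under that law, the next prediction error is a sum of three terms: the self-influence, fresh Gaussian noise, and a memory term in the span of earlier predictions and residuals (Appendix C).

Successive vectors $r^t$ live at very different margin scales, which makes the memory term negligible (Appendix D). This step uses lower bounds on the earlier errors, so we prove the upper and lower bounds together.

Once the error is polynomially small, a uniform estimate ends the process in $O(1)$ further iterations (Appendix A). ∎

The lower bound in (A1) is optimal up to the factor $1+\eta$. If $|\mathcal C_j|<d$, then $\theta_j^*$ is not determined even when the labels are revealed.

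## 3 Symmetric Mixtures and Phase Retrieval

Now let $y_i=c_i\,x_i^T\theta^*$, with $c_i\in\{\pm1\}$ and $|\theta^*|=1$.

> **Algorithm 2: Symmetric alternating minimization**
>
> For $t=0,1,\dots$, set
> $$\theta^{t+1}=\arg\min_\theta\sum_{i}\big(|y_i|\operatorname{sgn}(x_i^T\theta^t)-x_i^T\theta\big)^2.$$

We take $\operatorname{sgn}(0)=1$. This is also the alternating projection method for real phase retrieval. Write $e_t=|\theta^t-\theta^*|$ and $\beta=d/m$. A sample is mislabeled if $x_i^T\theta^t$ and $x_i^T\theta^*$ have different signs.

**Theorem 2.** *There are $\varepsilon_*,C>0$, depending only on $\eta$, such that each of the following holds with probability at least $1-C/m$.*

*(a) Let $(2+\eta)d\le m\le d/\eta$. Let $\theta^0$ be independent of $X$, satisfy (A3), and have $m^{-1/200}\le e_0\le\varepsilon_*$. Then the conclusions of Theorem 1 hold for Algorithm 2. Moreover, for every $t\ge1$ with $e_t\ge m^{-1/200}$,*
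$$e_{t+1}^2=\big(1+O(e_t^{0.01})\big)\,\frac{4\beta(1-\beta)^2}{3\pi}\Big(1+\frac1{(1-2\beta)^3}\Big)\,e_t^3.\tag{1}$$

*(b) Let $(1+\eta)d\le m\le(2-\eta)d$. For every $\theta^0$ with $e_0\le\varepsilon_*$ that mislabels at least one sample, $\theta^t\ne\pm\theta^*$ for all $t$.*

*Proof.* See Appendix E. ∎

With a fresh batch of size $m$ at each step, the corresponding constant is $8\beta/(3\pi(1-\beta))$ (compare [4]). It is finite for all $m>d$.

The singularity in (1) comes from self-influence. A wrong sign changes the target $u_i=x_i^T\theta^*$ by $-2u_i$, and changes the fitted value by about $-2\beta u_i$. When $\beta>1/2$, the fit therefore confirms the wrong sign.

## 4 Conclusion

Reusing one data set preserves the local convergence order $3/2$ of AM. For general mixtures, this holds down to the sample size needed for labeled regression. For symmetric mixtures, reuse changes the leading constant and places the threshold for local exact recovery at $m=2d$. It remains open whether the order is $3/2$ for a spectral initialization computed from the same samples, or for non-Gaussian covariates.

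# Appendix

We use the inequalities of Hoeffding and Bernstein, Gaussian concentration, and the following standard facts [15, 16].

- **(F1)** The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie in $\sqrt n\pm(\sqrt p+s)$ with probability at least $1-2e^{-s^2/2}$.
- **(F2)** If $G$ is the Gram matrix of its columns and $w$ is a fixed unit vector, then
$$\det G\sim\prod_{i=0}^{p-1}\chi^2_{n-i},\qquad w^TG^{-1}w\sim\frac1{\chi^2_{n-p+1}},\qquad \frac{|G^{-1}w|^2}{(w^TG^{-1}w)^2}\sim1+\frac{\chi^2_{p-1}}{\chi^2_{n-p+2}}.$$
Within each formula, the $\chi^2$ variables are independent.
- **(F3)** The norm of a symmetric $p\times p$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^p$ unit vectors.

Let $V_0$ be the span of all the $\theta_j^*$ and $\theta_j^0$.

## A Uniform Estimates and Termination

Let $X_j$ consist of the rows in $\mathcal C_j$. Put $K_j=X(X_j^TX_j)^{-1}X^T$ and $\beta_j^*=d/|\mathcal C_j|$. Let $D_j$ be diagonal, with entries $\beta_j^*$ on $\mathcal C_j$ and $\beta_j^*/(1-\beta_j^*)$ elsewhere.

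**Lemma 2.** *For a constant $\alpha_0>0$, the following hold on an event $\Omega$ of probability at least $1-C/m$.*

- **(U1)** *Within each class, the empirical law of each pair $(u^j_i,u^l_i)$ is within $m^{-1/4}$ of its true law on every rectangle. Also $|u_i^j|\ge m^{-2}$ for all $i\notin\mathcal C_j$.*
- **(U2)** *For all $\theta$, $\|X\theta\|\le C|\theta|$. If $\operatorname{dens}(\mathcal C_j\setminus S)\le\alpha_0$ for some $j$, then $\|1_SX\theta\|\ge c|\theta|$. For $\theta\in V_0$, $\|X\theta\|_{100}\le C|\theta|$.*
- **(U3)** *If $m^{-1/2}\le\alpha\le\alpha_0$ and $\operatorname{dens}(I)\le\alpha$, then $\|1_I(K_j-D_j)1_I\|_{\rm op}\le C\sqrt{\alpha\log(e/\alpha)}$.*

*Proof.* (U1) follows from the Vapnik–Chervonenkis inequality for rectangles, and from a union bound using the bounded density of $u_i^j$.

For (U2), apply (F1) to every subset obtained by deleting at most $\alpha_0m$ rows of $\mathcal C_j$. The number of subsets is at most $e^{\alpha_0m\log(e/\alpha_0)}$, so a union bound succeeds for small $\alpha_0$. The last claim follows from Gaussian concentration applied to a basis of $V_0$.

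For (U3), fix a Euclidean unit vector $v=(v',v'')$, split according to $\mathcal C_j$, and let $b$ be the length of $v''$. Then $X^Tv=X_j^Tv'+bg$, where $g$ is standard Gaussian and independent of $X_j$. With $G=X_j^TX_j$,
$$v^TK_jv=v'^TX_jG^{-1}X_j^Tv'+2b\,g^TG^{-1}X_j^Tv'+b^2g^TG^{-1}g.$$
The first term is distributed as $(1-b^2)\chi_d^2/(\chi_d^2+\chi^2_{|\mathcal C_j|-d})$. The last is distributed as $b^2\chi_d^2/\chi^2_{|\mathcal C_j|-d+1}$. Given $X_j$, the middle term is centered Gaussian, with variance $O(1/m)$ outside an event of probability $e^{-cm}$. Hence
$$\mathbb P\big(|v^T(K_j-D_j)v|>s\big)\le Ce^{-cms^2}\qquad(0<s\le c).$$
Apply (F3) and a union bound over $I$ and dyadic $\alpha$. ∎

By (U1) and (A2), for $\tau,\tau'\ge m^{-1/10}$ and distinct $a,j,l$,
$$\begin{aligned}
\operatorname{dens}\{i\in\mathcal C_a:|u_i^j|\le\tau\}&\le C\tau,\\
\operatorname{dens}\{i\in\mathcal C_a:|u_i^j|\le\tau,\ |u_i^l|\le\tau'\}&\le C\tau\tau',\\
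\operatorname{dens}\{i\in\mathcal C_a:\tau\le|u_i^j|\le2\tau\}&\ge c\tau\qquad(\tau\le1).
\end{aligned}\tag{2}$$
In particular,
$$\operatorname{dens}(M_t)\le C\tau+\|r^t\|^2/\tau^2.\tag{3}$$
If $\operatorname{dens}(M_t)\le\alpha_0$, then (U2) gives
$$e_{t+1}\le C\|r^t\|,\qquad\|p_j^{t+1}\|\le C\|r^t\|.\tag{4}$$

**Lemma 3.** *On $\Omega$, if $\|r^t\|\le m^{-1/100}$, then $\|r^{t+1}\|\le m^{-1/400}\|r^t\|$, and the error is zero after $O(1)$ further iterations.*

*Proof.* By (3), (4) and Lemma 1 with $\beta_l=0$, we have $\|r^{t+1}\|\le C\|r^t\|$. Thus $I=M_t\cup M_{t+1}$ has density $O(m^{-1/150})$.

Write $p=p_j^{t+1}$, $r=r_j^t$ and $S=S_j^t$. The normal equations give
$$p=K_jv,\qquad v=1_{S\setminus\mathcal C_j}(r-p)+1_{\mathcal C_j\setminus S}\,p.$$
The vector $v$ is supported on $I$ and has norm $O(\|r^t\|)$. By (U3), on $I$ we have $p=D_jv+n$, with $\|n\|\le Cm^{-1/300}\sqrt{\log m}\,\|r^t\|$. Solving coordinatewise gives $p=\beta_j^*r+q$, with $|q|\le C|n|$ on $I$. Lemma 1 now gives the contraction.

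After $O(1)$ repetitions, $\|r^s\|<m^{-5/2}$. By (U1), $M_s$ is then empty, and the next iterate is exact. ∎

## B The Law of the Design Given the Past

Define the residuals $\rho_j^s=1_{S_j^{s-1}}(y-X\theta_j^s)$ for $s\ge1$, and the spaces
$$V_t=V_0+\operatorname{span}\{\theta_j^s:s\le t\},\qquad A_t=XV_t,\qquad U_t=\operatorname{span}\{\rho_j^s:1\le s\le t\}.$$
The normal equations say that $X^T\rho_j^s=0$. Hence $E_t=A_t\oplus U_t$ is an orthogonal sum.

The *history* $H_t$ consists of the iterates up to time $t$ and the matrix $XP_{V_t}$. It determines these spaces and all labels up to time $t$. Call it *regular* if the vectors $\theta_j^s$, $1\le s\le t$, are linearly independent modulo $V_0$, and the residuals are linearly independent.

Given $H_t$, let $\gamma_t$ be the law of
$$XP_{V_t}+P_{U_t^\perp}\widetilde XP_{V_t^\perp},$$
where $\widetilde X$ is a new standard Gaussian matrix.

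**Lemma 4.** *Let $t\le\log m$. On the event that $H_t$ is regular and $|S_j^s|\ge(1+\eta/2)d$ for all $j$ and $s<t$, every set $B$ of matrices determined by $H_t$ satisfies*
$$\mathbb P(X\in B\mid H_t)\le e^{C(t+1)^2}\gamma_t(B)^{1/2}.$$

*Proof.* The case $t=0$ is immediate. Otherwise fix deterministic sets $S_1,\dots,S_N$, $N=kt$, as candidates for the $S_j^s$. Form the history $H$ from the least-squares solutions on these sets. Whether AM actually produces these sets is determined by $H$, by induction on $s$. It therefore suffices to prove the bound for fixed sets.

*The conditional law.* Let $J(X)=\prod_a\det(X^T1_{S_a}X)$. We claim that, for regular $H$, the conditional law of $X$ is proportional to $J\,d\gamma_t$.

For $\sigma>0$, let $\theta_a$ solve the perturbed equations
$$X^T1_{S_a}(y-X\theta_a)=\sigma b_a,$$
where the $b_a$ are independent standard Gaussian vectors. Given $X$, this is an affine change of variables. So $(X,\theta_1,\dots,\theta_N)$ has density proportional to
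$$J(X)\exp\Big(-\tfrac12\|X\|_F^2-\tfrac1{2\sigma^2}\sum_a|X^T\rho_a|^2\Big),\qquad\rho_a=1_{S_a}(y-X\theta_a).$$
Put $V=V_0+\operatorname{span}(\theta_a)$. The $\rho_a$ are functions of $H^\sigma=(\theta,XP_V)$. Hence the law of $X$ given $H^\sigma$ is proportional to $J\,d\gamma^\sigma$, where under $\gamma^\sigma$ the columns of $X$ along $V^\perp$ are independent centered Gaussians with covariance
$$\Big(I+\sigma^{-2}\sum_a\rho_a\rho_a^T\Big)^{-1}.$$

Let $F$ be bounded and continuous, and vanish unless its second argument lies in a fixed compact set of regular histories. Then
$$\mathbb E\Big[F(X,H^\sigma)\int J\,d\gamma^\sigma\Big]=\mathbb E\int F(X',H^\sigma)J(X')\,\gamma^\sigma(dX').$$
As $\sigma\to0$, the perturbed solutions converge almost surely to the exact ones. The covariance converges to the projection orthogonal to the residuals, uniformly on the compact set. Since $J$ is a polynomial, dominated convergence proves the claim.

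*The size of the weight.* Put $d'=d-\dim V_t$ and $R=\dim E_t$. Take a Schur complement in the $a$-th factor of $J$. Under $\gamma_t$, this factor is a positive function of $H$ times
$$\det\big(\widetilde X^TP_{U_t^\perp}QP_{U_t^\perp}\widetilde X\big).$$
Here $\widetilde X$ is restricted to $V_t^\perp$, and $Q$ projects onto $\mathbb R^{S_a}\cap A_t^\perp$.

The matrix $P_{U_t^\perp}QP_{U_t^\perp}$ dominates the projection onto $\mathbb R^{S_a}\cap E_t^\perp$, whose rank is at least $|S_a|-R$. It is dominated by the projection onto its own range, whose rank is at most $|S_a|$.

Use (F2), together with $\mathbb E(\chi_n^2)^{2N}\le(n+4N)^{2N}$ and $\mathbb E\log\chi_n^2\ge\log(n-2)$. Hölder's inequality in the numerator and Jensen's inequality in the denominator give
$$\frac{\int J^2d\gamma_t}{(\int J\,d\gamma_t)^2}\le\prod_{a=1}^N\prod_{i=0}^{d'-1}\Big(\frac{|S_a|-i+4N}{|S_a|-i-R-2}\Big)^2\le e^{C(t+1)^2}.$$
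The Cauchy–Schwarz inequality completes the proof. ∎

## C One Refitting Step

Fix a history with $t\le\log m$, and drop the index $t$ from $V,A,U,E,S_j,r_j$. Put $\beta_j=d/|S_j|$ and $p_j=p_j^{t+1}$.

**Lemma 5.** *Suppose that for every $j$,*

- *$|S_j|\ge(1+\eta/2)d$;*
- *$\|1_{S_j}a\|\ge c\|a\|$ for all $a\in A$;*
- *$\|P_Er_j\|\le\omega\|r_j\|$, where $\omega\ge m^{-1/4}$ is below a sufficiently small constant.*

*Under $\gamma_t$, on an enlarged probability space, there are a $\sigma$-field $\mathcal T$ and vectors $g_1,\dots,g_k$ such that, given $\mathcal T$, the rows $g(i)=(g_1(i),\dots,g_k(i))$ are independent centered Gaussians. With probability at least $1-e^{-m^{1/3}}$,*
$$p_j=\beta_jr_j+g_j+(1-\beta_j1_{S_j})\mu_j+n_j,\tag{5}$$
*where*
$$\mu_j\in E,\qquad\|\mu_j\|\le C\omega\|r_j\|,\qquad\|n_j\|\le Cm^{-1/4}\|r_j\|,$$
*and every $g_j(i)$ has conditional standard deviation $\asymp\|r_j\|$.*

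*Proof.* Let $W_l=1_{S_l}E+\operatorname{span}(r_l)$, let $W=\bigoplus_lW_l\supset E$, and let $W_l'=\mathbb R^{S_l}\ominus W_l$. Note that $\dim W=O(\log m)$.

On $V^\perp$, the design is $Z_0+Z_1+\dots+Z_k$. Here $Z_0$ is a standard Gaussian map into $W\ominus U$, each $Z_l$ is a standard Gaussian map into $W_l'$, and all are independent. Put $G_l=Z_l^TZ_l$ and $\kappa_j=\beta_j/(1-\beta_j)$. By (F1)–(F3), outside probability $Ce^{-c\sqrt m}$, the eigenvalues of each $G_l$ are $\asymp m$, and
$$\|Z_0G_j^{-1}Z_0^T-\kappa_jP_{W\ominus U}\|_{\rm op}\le m^{-1/4}.\tag{6}$$

*The component in $W$.* Let $b_j=P_{V^\perp}(\theta_j^{t+1}-\theta_j^*)$. Then
$$p_j=z_j+\sum_{l\ge1}Z_lb_j,\qquad z_j=a_j+Z_0b_j,\qquad a_j\in A.$$
Fix $j$ and drop it as an index. The projection of the new residual onto $W$ is $\bar\rho=r-1_Sz$, and $\|\bar\rho\|\le\|r\|$. The normal equations read
$$\bar\rho\perp A,\qquad Gb=Z_0^T\bar\rho.\tag{7}$$
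Put $a'=-\kappa P_U\bar\rho$ and $\mu=a+a'\in E$. By (6) and (7), $z=\mu+\kappa\bar\rho+n$, with $\|n\|\le m^{-1/4}\|r\|$. Solving for $\bar\rho$ and $z$ gives
$$\bar\rho=(1-\beta)\big(r-1_S(\mu+n)\big),\qquad z=\beta r+(1-\beta1_S)(\mu+n).\tag{8}$$

We have $\langle\bar\rho,a-a'\rangle=\|a'\|^2/\kappa$. Substituting (8) gives
$$\|1_Sa\|^2-\|1_Sa'\|^2+\beta^{-1}\|a'\|^2=\langle r-1_Sn,\;a-a'\rangle.$$
Since $a\perp a'$ and $\beta\le1-c$, the left side is at least $c\|\mu\|^2$. The right side is at most $2\omega\|r\|\|\mu\|$. Hence $\|\mu\|\le C\omega\|r\|$. Combining (6)–(8) also gives
$$b^TGb/m=(1+O(\omega))\,\beta(1-\beta)\|r\|^2,\tag{9}$$
so $|b_j|\asymp\|r_j\|$.

*The component orthogonal to $W$.* Let $\mathcal T$ be generated by $Z_0,G_1,\dots,G_k$. It determines all $b_j$ and $z_j$. Given $\mathcal T$, we have $Z_l=F_lG_l^{1/2}$, where the $F_l$ are independent uniformly random isometries into $W_l'$.

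Restrict $F_l$ to a $k$-dimensional space containing the vectors $G_l^{1/2}b_j$. This restriction can be realized as the polar factor of $P_{W_l'}\Xi_l$, where $\Xi_l$ is an $|S_l|\times k$ standard Gaussian matrix independent of $\mathcal T$. Outside probability $Ce^{-c\sqrt m}$, the polar factor is within $Cm^{-1/4}$ of $\Xi_l/\sqrt{|S_l|}$ in operator norm.

Define $g_j$ by making this replacement in $\sum_lZ_lb_j$. For $i\in S_l$, its conditional variance is $b_j^TG_lb_j/|S_l|\asymp\|r_j\|^2$. Together with (8), this proves (5). ∎

## D Proof of Theorem 1

### D.1 The Induction Hypothesis

We measure how evenly a vector is spread by the norm
$$\|v\|_*=\inf\big\{\|v'\|_{100}+m^{1/5}\|v''\|:\ v=v'+v''\big\}.$$
It is monotone in $|v|$ and dominates $\|v\|$. Hölder's and Markov's inequalities give
$$\|1_Iv\|\le\|v\|_*\big(\operatorname{dens}(I)^{0.49}+m^{-1/5}\big),\tag{10}$$
$$\|v1_{\{|v|>\tau\}}\|\le C\lambda\big((\lambda/\tau)^{49}+m^{-1/5}\big)\qquad\text{if }\|v\|_*\le\lambda.\tag{11}$$
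For (11), use $|v|1_{\{|v|>\tau\}}\le2|v'|1_{\{|v'|>\tau/2\}}+2|v''|$.

Put $\varepsilon_0=e_0$ and $\varepsilon_{t+1}=\|r^t\|$. Put $q_j^0=p_j^0$, and for $t\ge1$ put
$$q_j^t=p_j^t-\frac{d}{|S_j^{t-1}|}\,r_j^{t-1}.$$
Let $\mathcal G_t$ be the event that, for all $j$,
$$\|q_j^t\|_*\le C_1\varepsilon_t,\qquad\|r^t\|\le C_1\varepsilon_t^{3/2},\qquad\|r_j^t\|\ge c_1\sqrt\xi\,\varepsilon_t^{3/2}.$$

The constants $c_1\le C_1$ are produced in Section D.3 and do not depend on $\xi$. We then set $\xi=(c_1/C_1)^2$. Constants denoted $C'$ may depend on $c_1,C_1,\xi$. The radius $\varepsilon_*$ is chosen last.

Call $H_t$ *admissible* if (U1) holds, (U2) holds for $\theta\in V_t$, the events $\mathcal G_0,\dots,\mathcal G_t$ hold, and $\varepsilon_t\ge m^{-1/100}$. These conditions are determined by $H_t$. By (3) and Lemma 1, they imply for $s\le t$ that
$$\|r_j^s\|\ge\xi\varepsilon_{s+1},\qquad\operatorname{dens}(M_s)\le C'\varepsilon_s,\qquad\|r^s\|_*\le C'\varepsilon_s,\tag{12}$$
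and that $|S_j^s|\ge(1+\eta/2)d$.

They also imply $\varepsilon_{s+1}\le\varepsilon_s^{1.4}$. Thus $t=O(\log\log m)$, and for any fixed $\Lambda$, a small enough $\varepsilon_*$ ensures
$$(t+1)\Lambda^{t+1}\le\varepsilon_t^{-0.001}.\tag{13}$$

### D.2 Bounding the Memory

**Lemma 6.** *An admissible history is regular, and every $w\in E_t$ satisfies*
$$\|w\|_*\le\varepsilon_t^{-0.34}\|w\|,\qquad|\langle w,r_j^t\rangle|\le\varepsilon_t^{0.41}\varepsilon_{t+1}\|w\|.\tag{14}$$

*Proof.* Define the norm
$$[w]_t=\inf\Big\{\lambda:\ |w|\le\lambda\Big(f+\sum_{s=0}^{t-1}\frac{|r^s|}{\varepsilon_{s+1}}\Big)\text{ for some }f\ge0\text{ with }\|f\|_*\le1\Big\}.$$
We prove by induction, together with the lemma, that for a large constant $\Lambda$,
$$[w]_t\le\Lambda^{t+1}\|w\|\qquad(w\in E_t).\tag{15}$$
For $t=0$, this follows from (U2).

*Step 1: (15) implies (14).* For $s<t$, we have
$$\|r^s\|_*/\varepsilon_{s+1}\le C'\varepsilon_s^{-1/2}\le C'\varepsilon_t^{-1/3}.$$
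With (13), this gives the first bound in (14).

For the second bound, (10) gives $\langle f,|r^t|\rangle\le C'\varepsilon_t^{0.49}\varepsilon_{t+1}$. It remains to bound $\langle|r^s|,|r^t|\rangle$ for $s<t$.

Put $\tau_s=\varepsilon_s\varepsilon_t^{-0.02}$ for $s\le t$. By (11), the part of $r^s$ exceeding $\tau_s$ has norm at most $C'\varepsilon_s\varepsilon_t^{0.98}$. Consider the samples on which neither $r^s$ nor $r^t$ exceeds its threshold. By (2), those with the same wrong label at both times contribute at most $C\tau_t^3$. Those with different wrong labels contribute at most $C\tau_s^2\tau_t^2$. Therefore
$$\frac{\langle|r^s|,|r^t|\rangle}{\varepsilon_{s+1}\varepsilon_{t+1}}\le C'\Big(\varepsilon_t^{0.48}+\frac{\tau_t^3+\tau_s^2\tau_t^2}{(\varepsilon_s\varepsilon_t)^{3/2}}\Big)\le C'\varepsilon_t^{0.42},$$
where we used $\varepsilon_t\le C'\varepsilon_s^{3/2}$. Sum over $s$ and apply (13).

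*Step 2: from $t-1$ to $t$.* Let $w_j=p_j^t$ for all $j$, or let $w_j=\rho_j^t$ for all $j$. In either case, $\mathcal G_t$ gives
$$w_j=\lambda_jr_j^{t-1}+q_j',\qquad c\le\lambda_j\le1,\qquad\|q_j'\|_*\le C_1\varepsilon_t.$$
In particular, both $[w_j]_t$ and $\|w_j\|$ are at most $C'\varepsilon_t$.

Let $w=w_0+\sum_ja_jw_j$ with $w_0\in E_{t-1}$, and put $L=\varepsilon_t(\sum_ja_j^2)^{1/2}$. Test $w$ against $v=\sum_ja_jr_j^{t-1}$, whose summands have disjoint supports. By (10), (12), and (14) at time $t-1$,
$$L\|w\|\ge\langle w,v\rangle\ge c\xi^2L^2-C'\varepsilon_{t-1}^{0.41}L\big(L+\|w_0\|\big).$$
Since $\|w_0\|\le\|w\|+C'L$, we obtain $L+\|w_0\|\le C'\|w\|$.

This proves the linear independence required for regularity. It also gives $[w]_t\le C'\Lambda^t\|w\|$ on each of $A_t$ and $U_t$. These spaces are orthogonal, so (15) follows for $\Lambda\ge2C'$. ∎

### D.3 Relabeling

**Lemma 7.** *Let $0<a\le1$. Let $(g,g')$ be a centered Gaussian pair with standard deviations $\sigma,\sigma'$. Suppose that $\max(\sigma,\sigma')$ and $|v|$ both lie in $[a\varepsilon,\varepsilon/a]$. Then, for some $c_a>0$,*
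$$\mathbb P\big(|v-g'|\le|g|-c_a\sigma\big)\ge c_a\sigma/\varepsilon.$$

*Proof.* Suppose first that $\sigma'\le a'\varepsilon$, for a small $a'<a$ depending on $a$. Then $\sigma\ge a\varepsilon$. The event $\{|g|\ge3\varepsilon/a,\ |g'|\le\varepsilon\}$ has probability bounded below in terms of $a$, and it implies the desired event.

Suppose next that $\sigma'>a'\varepsilon$. The event $|g'-v|\le a^2\sigma/8$ has probability at least a constant times $\sigma/\varepsilon$. On it, $|g'|\ge a^2\sigma'/2$, so $\mathbb E[g^2\mid g']\ge a^4\sigma^2/4$, whatever the correlation. By the Paley–Zygmund inequality, $|g|\ge a^2\sigma/4$ with conditional probability at least $3/16$. ∎

**Lemma 8.** *If $H_t$ is admissible, then $\mathbb P(\mathcal G_{t+1}^c\mid H_t)\le e^{-m^{1/100}}$. Also $\mathbb P(\Omega\cap\mathcal G_0^c)\le e^{-m^{1/100}}$.*

*Proof.* For the first claim, Lemma 4 reduces the task to bounding the failure probability under $\gamma_t$ by $Ce^{-cm^{1/50}}$. Write $\varepsilon=\varepsilon_{t+1}$, so that $\varepsilon\ge m^{-1/50}$.

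By Lemma 6, we may apply Lemma 5 with $\omega=\varepsilon_t^{0.41}/\xi$. The first bound in (14) then gives $\|\mu_j\|_*\le C'\varepsilon_t^{0.07}\varepsilon$. Hence
$$q_j^{t+1}=g_j+\nu_j,\qquad\|\bar\nu\|_*\le\varepsilon^{1.04},\qquad\bar\nu:=\max_j|\nu_j|.\tag{16}$$
Put $\bar g=\max_j|g_j|$. The concentration estimates below concern $g$ alone and are conditional on $\mathcal T$.

*Spread.* Gaussian concentration gives $\|g_j\|_{100}\le C\varepsilon$ outside probability $e^{-cm^{1/50}}$. This proves the first inequality of $\mathcal G_{t+1}$.

*Upper bound.* By Lemma 1,
$$(r_i^{t+1})^2\le C\bar\nu_i^21_{\{\bar\nu_i>\varepsilon\}}+\sum_j(u_i^j)^21_{\{|u_i^j|\le C\max(\bar g_i,\varepsilon)\}}.$$
By (11), the first term has average $O(\varepsilon^6)$. The second terms are independent over $i$ and have subexponential norm $O(\varepsilon^2)$. Summing (2) over dyadic values of $|u_i^j|/\varepsilon$ shows that their mean average is $O(\varepsilon^3)$. Bernstein's inequality gives $\|r^{t+1}\|^2\le C\varepsilon^3$ outside probability $e^{-cm\varepsilon^2}$.

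*Lower bound.* Fix $j$. Choose $a\ne j$ so that one of $a,j$ maximizes $\|r_l^t\|$ over $l$. Consider the samples $i\in\mathcal C_a$ with $\varepsilon\le|u_i^j|\le2\varepsilon$. By (2), they have density at least $c\varepsilon$.

For each of them, Lemma 7 applies to $g_a(i)$, $g_j(i)$ and $v_i=u_i^j-\beta_jr_j^t(i)$, with constants independent of $\xi$. The standard deviation of $g_a(i)$ is at least $c\xi\varepsilon$. By Hoeffding's inequality, outside probability $e^{-cm\xi^2\varepsilon^2}$, a set of density at least $c\xi\varepsilon$ satisfies
$$|v_i-g_j(i)|\le|g_a(i)|-c\xi\varepsilon.$$
We discard two groups of these samples.

- Those with $\bar\nu_i\ge c\xi\varepsilon/3$. By (11), they have density at most $C'\varepsilon^4$.
- Those for which a third label $l$ fits at least as well as $a$. By Lemma 1, they have $|u_i^l|\le\sqrt\varepsilon$ or $\max_h|q_h^{t+1}(i)|\ge c\sqrt\varepsilon$. By (2) and (11), they have density at most $C'\varepsilon^{3/2}$.

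Every remaining sample receives label $j$. Hence $\|r_j^{t+1}\|^2\ge c\xi\varepsilon^3$.

*The initial step.* The bound on $q_j^0$ follows from (U2). Fix $a\ne j$, and condition on the margins $u_i^j$, $i\in\mathcal C_a$. Then
$$p_l^0(i)=g_l(i)+O(e_0)\,u_i^j,$$
where the rows $g(i)$ are independent centered Gaussians. By (A3), their coordinates have standard deviations in $[\eta e_0,e_0]$.

For small $\varepsilon_*$, Lemma 1 shows that the label $j$ requires $|u_i^j|\le C\bar g_i$. On the samples with $|u_i^j|\le2e_0$, the extra term is $O(e_0^2)$. The upper and lower bounds now follow by the two counts above, with $\varepsilon=e_0$ and $v_i=u_i^j$.

In all these estimates, constants $C'$ occur only with an additional positive power of the error. So $c_1$ and $C_1$ can be fixed in terms of $k$ and $\eta$ alone. ∎

### D.4 Completing the Proof

Let $t_*$ be the first time with $\varepsilon_{t_*}<m^{-1/100}$. By Lemmas 2 and 8, the events $\Omega,\mathcal G_0,\dots,\mathcal G_{t_*}$ all hold with probability at least $1-C/m$.

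For $1\le t\le t_*$, (4) gives $e_t\le C\varepsilon_t$. Conversely, for the $j$ maximizing $\|r_j^{t-1}\|$, (U2) and (10) give
$$Ce_t\ge\|1_{M_{t-1}}p_j^t\|\ge c\|r_j^{t-1}\|-\|1_{M_{t-1}}q_j^t\|\ge c\varepsilon_t.$$
Thus $e_t\asymp\varepsilon_t$ for $t\le t_*$, and $e_{t+1}\asymp e_t^{3/2}$ for $t<t_*$. By Lemma 3, $e_t\le Cm^{-1/100}<m^{-1/200}$ for all $t\ge t_*$. This proves the first assertion.

Iterating the recursion gives
$$\log(1/\varepsilon_t)=(3/2)^t\big(\log(1/e_0)+O(1)\big),$$
so
$$t_*=\log_{3/2}\frac{\log m}{\log(1/e_0)}+O(1).$$
Finally, $e_t>0$ for $t\le t_*$, and Lemma 3 gives $T\le t_*+O(1)$. ∎

## E Proof of Theorem 2

Put
$$u=X\theta^*,\qquad p^t=X(\theta^t-\theta^*),\qquad r^t=-2\cdot1_{M_t}u,\qquad K=X(X^TX)^{-1}X^T.$$
Then $p^{t+1}=Kr^t$. There is now one regression, with $S=[m]$ and residuals $\rho^{t+1}=r^t-p^{t+1}$.

Lemma 2 holds with the single class $[m]$ and the margin $u$. In Lemma 4 we fix the sign patterns in place of the sets. Each target is then a fixed linear function of $XP_{V_0}$, which is all that its proof uses. Lemma 5 applies with $k=1$.

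With $q^t=p^t-\beta r^{t-1}$, we have
$$X\theta^t=(1-2\beta1_{M_{t-1}})u+q^t.\tag{17}$$

### E.1 Proof of Part (a)

Since $1-2\beta\ge c$, (17) gives $|r^t|\le C|q^t|$, which replaces Lemma 1. Lemma 3 follows directly from this bound and (U3). Lemma 6 holds, with only the case of equal wrong labels arising.

In Lemma 8, the first two estimates are unchanged. For the lower bound, each sample with $\varepsilon\le|u_i|\le2\varepsilon$ has $\operatorname{sgn}(u_i)g_i\le-3\varepsilon$ with constant probability. Such a sample is mislabeled if $|\nu_i|<\varepsilon$. The conclusions of Theorem 1 follow as in Section D.4.

It remains to prove (1). Every additional concentration event below fails with probability at most $e^{-m^{1/3}}$ under the relevant law $\gamma_s$, so Lemma 4 transfers it to the true law.

*The noise level.* By (F2) and (F3), in addition to (6) we have
$$\Big\|mZ_0G^{-2}Z_0^T-\frac{\beta}{(1-\beta)^3}P_{W\ominus U}\Big\|_{\rm op}\le m^{-1/4}.$$
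Combine this with (7)–(9). By (U2), the component of the new error in $V$ has norm $O(\|\mu\|)$. Thus, if $\sigma_t$ is the standard deviation of the Gaussian term in $q^t$, then for $1\le t\le t_*$,
$$e_t^2=\big(1+O(e_{t-1}^{0.4})\big)\frac{\beta}{1-\beta}\|r^{t-1}\|^2,\qquad\sigma_t=\big(1+O(e_{t-1}^{0.4})\big)(1-\beta)e_t.\tag{18}$$

*The previous labels.* At each time $s$, (11) and (16) show that $|\nu_i|\le\varepsilon_s^{1.02}$ outside a set of density $O(\varepsilon_s^2)$. For $s=0$, we use instead $\nu_i=O(e_0)u_i$.

Let $|u_i|\le\varepsilon_s^{1.4}$. By (17), sample $i$ is mislabeled at time $s$ exactly when $u_ig_i<0$, unless it belongs to the exceptional set or $|g_i|\le2\varepsilon_s^{1.02}$. Apply Hoeffding's inequality, (U1), and a union bound over the at most $m$ distinct thresholds. Uniformly in $\tau\le\varepsilon_s^{1.4}$, we get
$$\operatorname{dens}\big(M_s\cap\{|u|\le\tau\}\big)=\big(1+O(\varepsilon_s^{0.02})\big)\frac{\tau}{\sqrt{2\pi}}+O(\varepsilon_s^2).\tag{19}$$
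The same formula holds for the complement of $M_s$.

*The next labels.* Let $1\le t<t_*$ and $\varepsilon=\varepsilon_t$. Put $\lambda_i=1-2\beta1_{\{i\in M_{t-1}\}}$, and let $\bar\Phi$ be the standard Gaussian tail function. By (10), (11) and $|r^t|\le C(|g|+|\nu|)$, the exceptional samples contribute $O(\varepsilon^{3.9})$ to $\|r^t\|^2$.

By (17) and Bernstein's inequality, $\|r^t\|^2$ therefore lies, up to $O(\varepsilon^{3.9})$, between the two sums
$$\frac4m\sum_iu_i^2\,\bar\Phi\Big(\frac{\lambda_i|u_i|\pm\varepsilon^{1.02}}{\sigma_t}\Big).$$
The terms with $|u_i|>\varepsilon_{t-1}^{1.4}\asymp\varepsilon^{14/15}$ are negligible. For the others, integrate by parts against (19) with $s=t-1$. Each integrand has total variation $O(\varepsilon^2)$, so the additive error in (19) contributes $O(\varepsilon^{10/3})$.

Since $\int_0^\infty v^2\bar\Phi(v)\,dv=2/(3\sqrt{2\pi})$, we obtain
$$\|r^t\|^2=\big(1+O(\varepsilon^{0.01})\big)\frac{4\sigma_t^3}{3\pi}\Big(1+\frac1{(1-2\beta)^3}\Big).$$
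Applying (18) at times $t$ and $t+1$ gives (1). ∎

### E.2 Proof of Part (b)

We work on $\Omega$, using only the properties that do not involve $\theta^0$. Put
$$\psi=\min\Big\{\frac{1-\beta}{2},\frac{2\beta-1}{4}\Big\}.$$
By (3) and (U3), there is a constant $h>0$ such that $\|r^t\|\le h$ implies
$$\|1_{M_t}q^{t+1}\|=\|1_{M_t}(K-\beta I)r^t\|\le\psi\|r^t\|.\tag{20}$$

The loss after refitting is $L_t=\|(I-K)r^t\|^2$. It is nonincreasing in $t$, because both steps of AM minimize the same objective. Whenever $\|r^t\|\le h$, (20) gives
$$\tfrac12(1-\beta)\|r^t\|^2\le L_t\le\tfrac32(1-\beta)\|r^t\|^2.\tag{21}$$

Choose $\varepsilon_*$ so that $\|r^0\|\le2\|p^0\|\le h/4$. If $\|r^t\|\le\sqrt3\|r^0\|$, then
$$\|r^{t+1}\|\le2\|p^{t+1}\|\le2\|r^t\|\le h.$$
By (21) and $L_{t+1}\le L_0$, it follows that $\|r^{t+1}\|\le\sqrt3\|r^0\|$. Hence (20) holds for all $t$, and by (4) the iterates stay near $\theta^*$.

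By (17), a sample in $M_t\setminus M_{t+1}$ satisfies $(2\beta-1)|u_i|\le|q_i^{t+1}|$. Therefore
$$\|1_{M_t\setminus M_{t+1}}r^t\|\le\frac{2\psi}{2\beta-1}\|r^t\|\le\tfrac12\|r^t\|.$$
So if $M_t$ is nonempty, then $M_{t+1}$ is nonempty. Since $M_0\ne\varnothing$, no iterate equals $\theta^*$. Since the iterates stay near $\theta^*$, none equals $-\theta^*$. ∎
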